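\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Kolmogorov Approximation in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that takes the cumulative distribution table of a random variable with $n$ values and finds a closest random variable with at most $m$ values, in the one-sided or the two-sided Kolmogorov sense. It runs in $O(m\log m\log^2 n)$ time and uses $O(\log m)$ words of memory. The algorithm of Cohen, Grinshpoun and Weiss takes $O(n\log n)$ time, and known partitioning methods give $O(n)$ or $O(m^2\log^2 n)$. We also prove that, for fixed $\delta>0$ and $m$ between a large constant and $n^{1-\delta}$, every deterministic algorithm must read $\Omega(m\log m\log n)$ entries of the table. In this range our running time is thus optimal up to one factor of $\log n$. For probabilities with a polynomially bounded common denominator and $n^{\delta}\le m\le n^{1-\delta}$, the lower bound settles the deterministic complexity at $\Theta(m\log^2 n)$.
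\end{abstract}

\section{Introduction}

Computations with discrete probability distributions often have to replace a large table by a small one. A typical case is the analysis of deadlines in series-parallel schedules, where supports grow with every summation and must be trimmed repeatedly~\cite{CSW15,CGW18}. What should survive the trimming are the probabilities $F_X(t)=Pr(X\le t)$. The error is therefore measured by the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$, and the size $|X'|$ of an approximation is the number of points in its support.

\begin{definition}
An $m$-approximation of $X$ is a random variable $X'$ with $|X'|\le m$. It is one-sided if $F_X(t)\le F_{X'}(t)$ for all $t$. The two-sided problem is to minimise $d_K(X,X')$ over all $m$-approximations, and the one-sided problem is to minimise it over the one-sided ones. A minimiser is called optimal.
\end{definition}

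The main theorem of Cohen, Grinshpoun and Weiss~\cite{CGW22} is that an optimal approximation can be found in $O(n\log n)$ time, where $n=|X|$.\footnote{The one-sided condition is printed in~\cite{CGW22} with a strict inequality. It must be read as non-strict, since $F_X$ reaches $1$.} As in their paper, the input is the table $\{(x_i,c_i)\}_{i=1}^n$, where $x_1<\dots<x_n$ is the support of $X$ and $c_i=F_X(x_i)$. Reading an entry, an arithmetic operation and a comparison each take unit time. The input is read-only, the output is write-only, and memory is counted in words that hold one number each. We assume $2\le m<n$ throughout.

Our contribution has two parts, each of which applies to both problems.
\begin{itemize}
\item An optimal approximation can be computed deterministically in $O(m\log m\log^2 n)$ time with $O(\log m)$ memory (Theorems~\ref{thm:correct} and~\ref{thm:complexity}). The time is nearly linear in the size of the \emph{output}, it does not depend on the precision of the probabilities, and it is $o(n)$ whenever $m=o(n/\log^3 n)$. If $m\le n^{1-\delta}$ for a fixed $\delta>0$, then $o(n)$ time is possible even with constant memory.
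\item Every deterministic algorithm reads $\Omega(m\log(n/m)\log\mu)$ entries in the worst case, once $\mu=\min\{m,n/m\}$ exceeds an absolute constant (Theorem~\ref{thm:lower}). For $m\le n^{1-\delta}$, this is within a factor $O(\log n)$ of the upper bound.
\end{itemize}

Section~\ref{sec:related} compares these bounds with earlier ones. Section~\ref{sec:alg} develops the algorithm and analyses it, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} describes what remains open.

\section{Related work}\label{sec:related}

The closest work is~\cite{CGW22}, which continues the study of one-sided approximation in~\cite{CSW15,CGW18}. Its algorithm searches a sorted matrix of candidate errors, and tests candidates with a linear-time greedy procedure for the dual problem of meeting a given error. A memory bound of $O(1)$ is also stated there. However, the proof treats only time, and the listed algorithm stores a set of sub-matrices whose size can be linear in $n$, for instance when $X$ is uniform. For the two-sided problem, Cohen, Fried and Weiss~\cite{CFW18} gave an $O(n^2m)$ algorithm based on bottleneck paths. We take the greedy test from~\cite{CGW22} and the weights from~\cite{CFW18}. What is new is the search for the optimal error.

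The bound of~\cite{CGW22} is not the best available in the literature. As the proof of Proposition~\ref{prop:dual} shows, the one-sided problem amounts to cutting $c_1,\dots,c_n$ into at most $m$ runs so as to minimise the largest difference within a run. This is the problem of fitting a function with $m$ steps to the points $(i,c_i)$ under the maximum error. Fournier and Vigneron~\cite{FV11} solve it for sorted points in $O(n)$ time, by Frederickson's path-partitioning technique~\cite{F91,FZ17}, which builds data structures of linear size. The step-function algorithms of~\cite{GS07,Stout14} also spend at least linear time.

Sublinear bounds come from the closely related chains-on-chains problem, in which a sequence is cut into $m$ runs so as to minimise the largest sum; see the survey in~\cite{PA04}. Once prefix sums are available, Nicol's search~\cite{Nicol94} takes $O(m^2\log^2 n)$ time, and it extends to general monotone costs~\cite{Ahrens20}. Our bound replaces one factor $m$ in it by $\log m$. Han, Narahari and Choi~\cite{HNC92} obtain $O(n+m^{1+\delta})$ for every fixed $\delta>0$, so an overhead of the form $m^\delta$, which also appears in our constant-memory variant, goes back to them. Bisection on the value of the error, as in Iqbal~\cite{Iqbal91}, costs $O(m\log n)$ per bit of precision, and is exact only when the precision is bounded. We know of no earlier bound of the form $m\log^{O(1)}n$ for arbitrary probabilities, and of no earlier lower bound that separates finding the optimal error from testing a given one.

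At the level of technique, our algorithm narrows an interval of possible errors until the greedy test behaves uniformly on it, as in Megiddo's parametric search~\cite{Megiddo83}. Most of its choices are provisional and are checked only later. This idea is related to the tentative prune-and-search of Kirkpatrick and Snoeyink~\cite{KS95}. The game behind our lower bound is a discrete version, with many functions, of their problem of finding a fixed point of a composition of monotone functions.

\section{A sublinear algorithm for optimal approximation}\label{sec:alg}

We begin with the greedy test, in a form that covers both problems. Put $N=n+1$, $c_{-1}=c_0=0$ and $c_N=1$.
\begin{itemize}
\item For the one-sided problem, let $K=m$, $p_0=1$ and $\kappa_1=\dots=\kappa_K=1$.
\item For the two-sided problem, let $K=m+1$, $p_0=0$, $\kappa_1=\kappa_K=1$ and $\kappa_k=2$ for $1<k<K$.
\end{itemize}
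For $0\le i,j\le N$, let $w_k(i,j)=(c_{j-1}-c_i)/\kappa_k$. The \emph{walk} of an error $\eps\ge0$ starts at $p_0(\eps)=p_0$ and continues by
\begin{equation}\label{eq:walk}
p_k(\eps)=\max\{j\colon w_k(p_{k-1}(\eps),j)\le\eps\},\qquad 1\le k\le K .
\end{equation}
In words, $p_k$ is the first index $j\le n$ with $c_j>c_{p_{k-1}}+\kappa_k\eps$, or $N$ if there is none. One step of the walk is a binary search and takes $O(\log n)$ time. It is convenient to set $p_k=p_K$ for all $k>K$. We call $\eps$ \emph{feasible} if $p_K(\eps)=N$.

\begin{example}
Consider the one-sided problem with $m=2$ and $(c_1,\dots,c_5)=(0.1,0.35,0.5,0.9,1)$. The walk of $0.4$ is $1,4,6$, so $0.4$ is feasible. The walk of a slightly smaller error is $1,3,4$. The optimal error is $0.4$, attained by placing mass $0.5$ at each of $x_1$ and $x_4$.
\end{example}

\begin{proposition}\label{prop:dual}
In either problem, an approximation with error at most $\eps$ exists if and only if $\eps$ is feasible. Given a feasible $\eps$, one can be written out in $O(m\log n)$ time with $O(1)$ memory.
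\end{proposition}
\begin{proof}
\emph{One-sided problem.} Suppose $p_m=N$. Then the walk cuts $1,\dots,n$ into at most $m$ runs $p_k,\dots,p_{k+1}-1$. Move the mass of each run to its first point. This raises the distribution function on that run by at most $c_{p_{k+1}-1}-c_{p_k}\le\eps$. Conversely, suppose $p_m\le n$ and $X'$ is one-sided with error at most $\eps$. The values $F_{X'}(x_{p_k})\in[c_{p_k},c_{p_k}+\eps]$, for $0\le k\le m$, are positive and strictly increasing. Hence $|X'|>m$.

\emph{Two-sided problem.} Suppose $p_{m+1}=N$. Put $F_{X'}(t)=1$ for $t\ge x_n$. For $t<x_n$, put $F_{X'}(t)=\min\{1,c_{p_k}+\eps\}$, where $k\ge1$ is the largest index with $p_k\le n$ and $x_{p_k}\le t$, and put $F_{X'}(t)=0$ if there is no such $k$. If $k$ exists then $c_{p_k}\le F_X(t)\le c_{p_k}+2\eps$, and otherwise $F_X(t)\le\eps$. So the error is at most $\eps$. The support of $X'$ lies among $x_n$ and the points $x_{p_k}$ with $1\le k\le m$ and $p_k\le n$. If $p_m=N$, these are at most $m$ points. If $p_m\le n$, then $c_{p_m}+\eps\ge1$, so no mass lies to the right of $x_{p_m}$, and again $|X'|\le m$.

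Conversely, suppose $p_{m+1}\le n$ and $X'$ has error at most $\eps$. We have $c_{p_1}>\eps$, $c_{p_{k+1}}>c_{p_k}+2\eps$ for $1\le k<m$, and $c_{p_m}+\eps<1$. Therefore $0<F_{X'}(x_{p_1})<\dots<F_{X'}(x_{p_m})<1$, which forces $|X'|>m$.

Both constructions can be written out while following the walk.
\end{proof}

For $b>0$, write $p_k(b^-)$ for the limit of $p_k(\eps)$ as $\eps$ increases to $b$.

\begin{lemma}\label{lem:mono}
Each $p_k$ is a nondecreasing, right-continuous step function of $\eps$ that can jump only at numbers of the form $w_{k'}(i,j)$. The values $p_k(b^-)$ satisfy~\eqref{eq:walk} with ``$<b$'' in place of ``$\le\eps$''.
\end{lemma}
\begin{proof}
Since $w_k(i,j)$ is nonincreasing in $i$, the quantity $\max\{j\colon w_k(i,j)\le\eps\}$ is nondecreasing in both $i$ and $\eps$. Monotonicity follows by induction on $k$. The walk depends only on which of the finitely many weights are at most $\eps$. This set does not change when $\eps$ is slightly increased, and for $\eps$ slightly below $b$ it consists of the weights smaller than $b$.
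\end{proof}

Since $1$ is feasible, there is a least feasible error $\eps^*\in[0,1]$, and it is the optimal error. Moreover,
\begin{equation}\label{eq:test}
\eps^*<t\quad\Longleftrightarrow\quad p_K(t^-)=N .
\end{equation}
The difficulty is to find informative values of $t$ without reading the table. We measure progress by how far apart the walks of the remaining errors can be. The \emph{width} of an interval $[a,b)$ at step $k$ is
\[
d_k[a,b)=p_k(b^-)-p_k(a).
\]
Let $\lambda(d)=\lceil\log_2(d+1)\rceil$ be the number of binary digits of $d$, with $\lambda(0)=0$.

\begin{definition}
A state is a tuple $\sigma=(a,b,f,s)$, with $0\le a<b$ and an integer $f\ge0$, such that $p_f(\eps)=s$ for all $\eps\in[a,b)$. Its interval is $[a,b)$ and its potential is
\[
\Phi(\sigma)=\sum_{k=1}^{4K}\lambda\bigl(d_k[a,b)\bigr)-f .
\]
\end{definition}

A state lets us start the walk of any $\eps\in[a,b)$, and that of $b^-$, at step $f$. The potential is used only in the analysis, through two facts. Passing to a subinterval increases no width. If it reduces a positive width $d$ to at most $d/2$, then the corresponding term $\lambda(d)$ drops by at least one.

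Fix an integer $B$ with $2\le B\le m$. The procedure $trisect(\sigma,g)$, where $g\le K$ is a power of $B$, cuts a state into at most three states, \emph{every one} of which has lost $g$ units of potential. It therefore need not know where $\eps^*$ lies. Apart from its recursive calls, it follows walks only as far as the $2g$ steps
\[
V=\{f+g,\dots,f+3g-1\}.
\]
Within a call, a point $t\in[a,b)$ is \emph{low} if
\begin{equation}\label{eq:low}
p_k(t)-p_k(a)\le\tfrac12\,d_k[a,b)\qquad\text{for at least $g$ indices }k\in V.
\end{equation}
All other points of $[a,b]$ are \emph{high}. In particular, $a$ is low and $b$ is high. These terms always refer to the arguments of the current call, which do not change during its loop.

\begin{algorithm}[ht]
\DontPrintSemicolon
\lIf{$d_k[a,b)=0$ for some $k\in V$}{\Return $(a,b,k,p_k(a))$}
\If{$g=1$}{
  $j\gets p_{f+1}(a)+\lfloor d_{f+1}[a,b)/2\rfloor+1$, \ $t\gets w_{f+1}(s,j)$\;
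  \Return $(a,t,f,s),\ (t,b,f,s)$\;
}
$\tau\gets(a,b,f,s)$\;
\For{$i\gets1$ \textbf{to} $B$}{
  $\tau\gets$ the first state of $trisect(\tau,g/B)$ whose right endpoint is high\;
}
Let $[a',b')$ be the interval of $\tau$\;
\Return $(a,a',f,s),\ \tau,\ (b',b,f,s)$, omitting those with an empty interval\;
\caption{$trisect((a,b,f,s),g)$}\label{alg:trisect}
\end{algorithm}

\begin{proposition}\label{prop:trisect}
The call $trisect(\sigma,g)$ returns at most three states whose intervals, from left to right, partition the interval of $\sigma$. Each has potential at most $\Phi(\sigma)-g$.
\end{proposition}
\begin{proof}
We use induction on $g$. If the call returns in line~1, then $p_k$ is constant on $[a,b)$, so the result is a state. The widths are unchanged and $k\ge f+g$, which gives the claim.

Otherwise $d_k[a,b)\ge1$ for all $k\in V$. This forces $f<K$, because for $f\ge K$ every $p_k$ with $k\in V$ equals $p_f$, which is constant on $[a,b)$. Since $g\le K$, we get $V\subseteq\{1,\dots,4K\}$. So every step in $V$ is counted in the potential.

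Suppose $g=1$. Put $u=p_{f+1}(a)$ and $d=d_{f+1}[a,b)$. As $f+1\in V$, we have $d\ge1$ and $u<j\le u+d$. For $\eps\in[a,b)$, we have $p_{f+1}(\eps)\ge j$ exactly when $\eps\ge w_{f+1}(s,j)=t$. It follows that $a<t<b$. On $[a,t)$ the function $p_{f+1}$ takes values in $[u,j-1]$, and on $[t,b)$ it takes values in $[j,u+d]$. Both widths are at most $d/2$, so both states lose at least one unit.

Suppose $g>1$. We claim that $\tau$ always has a low left endpoint and a high right endpoint. This holds initially. If it holds before an iteration, then the last state returned by the recursive call has a high right endpoint, so the choice in the loop is possible. The left endpoint of the chosen state is either the old left endpoint or the right endpoint of a preceding state, and both are low. This proves the claim.

By induction, each of the $B$ iterations lowers $\Phi(\tau)$ by at least $g/B$. Hence the middle state has potential at most $\Phi(\sigma)-g$. If $a<a'$, then, as $a'$ is low, at least $g$ indices $k\in V$ satisfy
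\[
d_k[a,a')\le p_k(a')-p_k(a)\le\tfrac12\,d_k[a,b).
\]
If $b'<b$, then, as $b'$ is high and $|V|=2g$, more than $g$ indices $k\in V$ satisfy
\[
d_k[b',b)=d_k[a,b)-\bigl(p_k(b')-p_k(a)\bigr)<\tfrac12\,d_k[a,b).
\]
So in each outer state at least $g$ terms of the potential drop, and none increases.
\end{proof}

\begin{proposition}\label{prop:trisecttime}
For $g=B^h$, the call $trisect(\sigma,g)$ takes $O((1+Bh)\,g\log n)$ time and $O(1+h)$ memory.
\end{proposition}
\begin{proof}
To execute line~1 or to test~\eqref{eq:low}, follow the walks of $a$, of $b^-$ and (if needed) of $t$ side by side, from position $s$ at step $f$ to step $f+3g-1$. This takes $O(g\log n)$ time. Only the current positions and two counters are stored. A call makes $O(B)$ such tests, so its time $T(g)$ satisfies
\[
T(1)=O(\log n),\qquad T(g)\le B\,T(g/B)+O(Bg\log n).
\]
Each of the $h$ upper levels of the recursion contributes $O(Bg\log n)$, and the bottom level contributes $O(g\log n)$. At most $h+1$ calls are active at once, and each holds $O(1)$ words.
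\end{proof}

The main algorithm applies $trisect$ with the largest allowed $g$, and uses the complete test~\eqref{eq:test} to choose among the pieces.

\begin{algorithm}[ht]
\DontPrintSemicolon
$g\gets$ the largest power of $B$ that is at most $K$\;
$(a,b,f,s)\gets(0,2,0,p_0)$\;
\While{$f<K$}{
  $(a,b,f,s)\gets$ the first state of $trisect((a,b,f,s),g)$ whose right endpoint $t$ satisfies $p_K(t^-)=N$\;
}
\Return the approximation of Proposition~\ref{prop:dual} for the error $a$\;
\caption{$subApprox(X,m,B)$}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:correct}
In both the one-sided and the two-sided problem, $subApprox(X,m,B)$ returns an optimal $m$-approximation of $X$, after $O((K/g)\log n)$ iterations of its loop.
\end{theorem}
\begin{proof}
The initial potential is at most $4K\lambda(N)$, and a state with $f<K$ has potential greater than $-K$. By Proposition~\ref{prop:trisect}, each iteration lowers the potential by at least $g$. This bounds the number of iterations.

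Initially $\eps^*\in[a,b)$. By~\eqref{eq:test}, each iteration selects the piece that contains $\eps^*$. When the loop ends, $f\ge K$, so $p_K=p_f$ is constant on $[a,b)$. Thus $p_K(a)=p_K(\eps^*)=N$. Since $a$ is feasible and $a\le\eps^*$, we have $a=\eps^*$. Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\begin{theorem}\label{thm:complexity}
For $2\le B\le m$, the algorithm $subApprox(X,m,B)$ takes $O(Bm\log_B m\,\log^2 n)$ time and $O(\log_B m)$ memory. In particular, an optimal approximation can be computed
\begin{enumerate}
\item in $O(m\log m\log^2 n)$ time with $O(\log m)$ memory;
\item for every fixed $0<\delta<1$, in $O(m^{1+\delta}\log^2 n)$ time with $O(1)$ memory.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $g=B^h$. Then $1\le h=O(\log_B m)$ and $K<Bg$. An iteration consists of one call to $trisect$ and at most three complete walks. By Proposition~\ref{prop:trisecttime}, it takes $O(Bhg\log n+K\log n)=O(Bhg\log n)$ time and $O(h)$ memory. Multiplying by the number of iterations gives $O(BhK\log^2 n)$, which also covers writing the output. For the two special cases, take $B=2$ and $B=\lceil m^\delta\rceil$.
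\end{proof}

When $m\le n^{1-\delta}$, the second bound is $O(n^{1-\delta^2}\log^2 n)=o(n)$.

\section{A lower bound}\label{sec:lower}

Testing one error takes $O(m\log n)$ reads of the table. We now show that finding the optimal error takes more, even if all other computation is free. We first analyse a game on a table of bits, and then encode the game in a random variable so that learning one bit costs a binary search.

Let $W=3^L$ with $L\ge1$, and let $M\ge8W$ be a multiple of $8$. A \emph{bit table} assigns a bit $\beta(k,l)$ to each cell $(k,l)$ with column $1\le k\le M$ and row $0\le l<W$. We also put $\beta(k,W)=0$. For $q\in\{0,\dots,W\}$, let $G(q)$ be the row reached by starting at $l=q$ and performing $l\gets l+\beta(k,l)$ for $k=1,\dots,M$. The table \emph{accepts} $q$ if $q+G(q)\ge W$.

\begin{lemma}\label{lem:game}
An adversary can answer queries to cells so that the following holds as long as fewer than $LM/8$ cells have been queried. There are two bit tables consistent with the answers, and a number $q$ that exactly one of them accepts.
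\end{lemma}
\begin{proof}
A \emph{band} is a triple $(o,v,\gamma)$ with integers $o\ge0$, $v\ge1$ and a vector $\gamma\in\{0,1\}^M$, such that
\begin{equation}\label{eq:band}
2o+S_M+v=W,\qquad\text{where }S_k=\gamma_1+\dots+\gamma_k .
\end{equation}
Its cells are $(k,\,o+S_{k-1}+u)$ for $1\le k\le M$ and $0\le u<v$, and we call $u$ the \emph{height} of such a cell. By~\eqref{eq:band}, these cells lie in the table and $S_M<W$. The \emph{load} of the band is the number of its cells that have been queried. Column $k$ is \emph{spare} if $\gamma_k=0$ and no cell of the band in that column has been queried.

The adversary maintains a band in which every queried cell of column $k$ has received the answer $\gamma_k$. It starts with $(0,W,\mathbf 0)$. It answers a new query in column $k$ by $\gamma_k$ if the cell is in the band, and by $0$ otherwise.

When the load reaches $M/2$ and $v\ge3$, the adversary replaces the band as follows. Split the columns into the first $M/2$ and the last $M/2$, and let $J$ be a half that carries load at most $M/4$. Then $J$ has at least $M/2-M/4-W\ge W$ spare columns. Obtain $\gamma'$ from $\gamma$ by changing $0$ to $1$ in $2v/3$ of them. Both
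\[
(o+v/3,\ v/3,\ \gamma)\qquad\text{and}\qquad(o,\ v/3,\ \gamma')
\]
satisfy~\eqref{eq:band}. The first is the middle third of the old band. The second also lies inside the old band: it is the bottom third before $J$, climbs by $2v/3$ within $J$, and is the top third after $J$. Both agree with all answers so far, since $\gamma$ was changed only in spare columns. They share cells only within $J$, so their loads sum to at most $M/2+M/4$. The adversary keeps one whose load is at most $3M/8$.

Each replacement is therefore preceded by at least $M/8$ new queries. After fewer than $LM/8$ queries there have been at most $L-1$ replacements, so $v$ is odd, $v\ge3$, and the load is at most $M/2$. Take $q=o+(v-1)/2$. Complete the table by giving every unqueried cell of the band in column $k$ the value $\gamma_k$, and all other unqueried cells the value $0$. The path from $q$ stays at height $(v-1)/2$, so
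\[
q+G(q)=2q+S_M=W-1,
\]
and $q$ is not accepted. Since $M-M/2-W>0$, some column is spare. Change to $1$ the cell that the path visits in that column. The path then continues at height $(v+1)/2\le v-1$, still inside the band. So $G(q)$ grows by one, and $q$ is accepted.
\end{proof}

For the encoding, let $R=2^r$ with $r\ge1$. Besides its bit, each pair $(k,l)$ with $1\le k\le M$ and $0\le l\le W$ receives a \emph{hiding place} $\pi(k,l)\in\{1,\dots,R\}$. Assume that
\begin{equation}\label{eq:room}
2W+2M+1\le m\qquad\text{and}\qquad 3mWR<n,
\end{equation}
and put
\[
H=W+R,\qquad \Delta=5H,\qquad \Lambda=(2W+2)\Delta+n .
\]
We use $m$ \emph{stages}. Stage $t$ is described by a set of integers $A_t$ and an integer $\rho_t$. In order, the stages are the following.
\begin{enumerate}
\item First come $m-2W-2M-1$ \emph{idle} stages, with $A_t=\{H\}$ and $\rho_t=H$.
\item Next come $W$ \emph{counting} stages. The $i$th of them has $A_t=\{l\Delta+i\colon 0\le l\le2W\}$ and $\rho_t=i$.
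\item For each $k=1,\dots,M$ there is a \emph{look-up} stage followed by a \emph{rounding} stage. The look-up stage has $\rho_t=0$. Its set consists of one \emph{block} of $R$ numbers for each $l=0,\dots,W$, whose $i$th number is
\[
\begin{cases}
l\Delta-H+i & \text{if } i<\pi(k,l),\\
l\Delta+H+2H\beta(k,l) & \text{if } i=\pi(k,l),\\
l\Delta+3H+i & \text{if } i>\pi(k,l).
\end{cases}
\]
The rounding stage has $A_t=\{l\Delta+2H\colon0\le l\le W\}$ and $\rho_t=2H$.
\item The $W$ counting stages are repeated.
\item The \emph{last} stage has $A_m=\{(W-1)\Delta+H\}$ and $\rho_m=0$.
\end{enumerate}
Let $Y_0=1$ and $Y_t=Y_{t-1}+\Lambda+\rho_t$. Stage $t$ contributes the numbers $Y_{t-1}+\Lambda+\alpha$ for $\alpha\in A_t$. We add the numbers $1,\dots,P$, where $P=n-\sum_t|A_t|$. Since $|A_t|\le3WR$, condition~\eqref{eq:room} gives $P\ge1$. Let $y_1,\dots,y_n$ be all these numbers in increasing order and let $U=y_n$. The random variable $X_{\beta,\pi}$ is given by $x_i=i$ and $c_i=y_i/U$.

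\begin{proposition}\label{prop:encode}
The numbers $y_i$ are distinct. The value of $U$, the indices occupied by each block, and the entries outside the blocks do not depend on $\beta$ or $\pi$. For $q\in\{0,\dots,W\}$, the error $(\Lambda+q)/U$ is feasible in the one-sided problem for $X_{\beta,\pi}$ if and only if $\beta$ accepts $q$.
\end{proposition}
\begin{proof}
Since $R<H$, block $l$ is increasing and lies in the open interval $(l\Delta-H,(l+1)\Delta-H)$. Every $A_t$ lies in $(-H,(2W+1)\Delta)$. By the choice of $\Lambda$, the numbers of stage $t$ therefore exceed $Y_{t-1}+\Lambda-H$, while $1,\dots,P$ and the numbers of earlier stages are smaller than this. The first two assertions follow.

Consider the walk of $(\Lambda+q)/U$. It starts at $y_1=Y_0$ and moves from $y$ to the least number greater than $y+\Lambda+q$. Say that it has \emph{offset} $z$ after $t$ steps if it is then at $Y_t+z$. Suppose the offset after $t-1$ steps is $z\ge0$ and $A_t$ has an element greater than $z+q$. By the ordering above, the next offset is
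\[
\min\{\alpha\in A_t\colon\alpha>z+q\}-\rho_t .
\]
We apply this rule to each kind of stage, using $0\le q<H$.
\begin{itemize}
\item An idle stage keeps the offset $0$.
\item For $l<2W$, the $i$th counting stage sends $l\Delta$ to $(l+1)\Delta$ if $i\le q$, and keeps it otherwise. Hence, for $l\le W$, the $W$ counting stages together send $l\Delta$ to $(l+q)\Delta$.
\item For $l\le W$, the $k$th look-up stage sends $l\Delta$ to $l\Delta+H+2H\beta(k,l)$. The rounding stage sends this to $(l+\beta(k,l))\Delta$.
\end{itemize}
The walk thus reaches the last stage with offset $z=(q+G(q))\Delta$. The only number of that stage is $y_n$. So $p_m=N$ exactly when $(W-1)\Delta+H\le z+q$, that is, when $q+G(q)\ge W$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds whenever $\mu=\min\{m,n/m\}\ge C$. Every deterministic algorithm for the one-sided problem, or for the two-sided problem, reads
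\[
\Omega\bigl(m\log(n/m)\log\mu\bigr)
\]
entries of the table on some input of size $n$. This remains true if the support is $\{1,\dots,n\}$ and all probabilities are multiples of $1/U$, for an integer $U=O(mn)$ known to the algorithm.
\end{theorem}
\begin{proof}
Let $W=3^L$ be the largest power of $3$ not exceeding $\sqrt\mu$, let $R=2^r$ be the largest power of $2$ not exceeding $\frac14\sqrt{n/m}$, and let $M=8\lfloor m/32\rfloor$. For large $C$ we have $M\ge8W$ and~\eqref{eq:room} holds. Also $W,R\le\sqrt n$, so $\Lambda=O(n)$ and $U=O(mn)$.

Once an algorithm has produced an optimal $X'$, it can determine $\eps^*=d_K(X,X')$ with at most $2m$ further reads. Indeed, $F_{X'}$ is constant between consecutive support points of $X'$ and $F_X$ is monotone, so it suffices to know $F_X$ at each of these points and just before it. We show that determining $\eps^*$ takes at least $rLM/8$ reads. The theorem then follows, because $rLM/8-2m=\Omega(m\log(n/m)\log\mu)$ for large $C$.

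Consider first the one-sided problem on the inputs $X_{\beta,\pi}$. Entries outside the blocks are fixed. For each block $(k,l)$ we maintain an interval of candidates for $\pi(k,l)$, initially $\{1,\dots,R\}$. The first $r$ reads in the block are handled as follows. If the requested position is a candidate, we discard it together with the smaller of the two sides of the interval. The requested position now lies on one side of all candidates, so its value is determined and does not depend on $\beta(k,l)$. After $j\le r$ reads, at least $2^{r-j}$ candidates remain. At read number $r+1$, we fix $\pi(k,l)$ to be any candidate and, if $l<W$, ask the adversary of Lemma~\ref{lem:game} for $\beta(k,l)$. This determines the whole block.

Fewer than $rLM/8$ reads cause fewer than $LM/8$ queries to that adversary. By Lemma~\ref{lem:game} and Proposition~\ref{prop:encode}, there are then two inputs consistent with all answers, and an error that is feasible for exactly one of them. Their optimal errors differ, so $\eps^*$ is not determined.

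For the two-sided problem, carry out the construction with $n-1$ and $m-1$ in place of $n$ and $m$; condition~\eqref{eq:room} still holds for large $C$. Add $\Lambda$ to every number, append $y_n=y_{n-1}+\Lambda$, and put $U=y_n$. Consider the error $(\Lambda+q)/(2U)$, and note that $(\Lambda+q)/2<\Lambda$. The first step of its walk gives $p_1=1$. Steps $2,\dots,m$ have $\kappa_k=2$ and reproduce the one-sided walk. Hence $p_m\ge n$ if $q$ is accepted, and $p_m=n-1$ otherwise. The final step gives $p_{m+1}=N$ in the first case and $p_{m+1}=n$ in the second. Feasibility is again equivalent to acceptance, and the same adversary applies.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $0<\delta<1/2$ and $e\ge2$, and let $n^\delta\le m\le n^{1-\delta}$. On inputs whose probabilities are multiples of $1/U$ for a given integer $U\le n^e$, the deterministic time complexity of either problem is $\Theta(m\log^2 n)$.
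\end{corollary}
\begin{proof}
Here $\mu\ge n^\delta$ and $mn=o(n^2)$, so Theorem~\ref{thm:lower} gives the lower bound. The upper bound is the bisection method of~\cite{Iqbal91}. By Lemma~\ref{lem:mono}, $\eps^*$ is a multiple of $1/(2U)$ in $[0,1]$. Binary search finds it with $O(\log U)$ walks, each taking $O(m\log n)$ time.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Given the cumulative table, the cost of optimal Kolmogorov approximation is governed by the size of the output and depends only polylogarithmically on the size of the input. If only the probability mass function is stored, in sorted order, one linear pass produces the table. After that, each requested size $m$ is handled within the bounds of Theorem~\ref{thm:complexity}.

Three questions remain. For arbitrary real probabilities and $m\le n^{1-\delta}$, a factor of $\log n$ separates Theorems~\ref{thm:complexity} and~\ref{thm:lower}, and we do not know the exact complexity. When $m$ is much larger than $n/\log^3 n$, the linear-time method of~\cite{FV11} for the one-sided problem has a better time bound than ours, although it uses more memory; it is open whether $o(n)$ time is possible for every $m=o(n)$. Finally, our adversary works only against deterministic algorithms, and we do not know whether randomisation helps.

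\end{document}
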